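# PAC-Bayes bounds without the logarithm of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard PAC-Bayes bounds for bounded losses contain a term $\log(2\sqrt n)$ that is absent from the corresponding bounds for a countable class. Langford asked in 2002 whether this logarithm can be removed. We prove that in McAllester's square-root bound it can be replaced by an absolute constant, for all posteriors at once and with every other coefficient unchanged. The same holds for the PAC-Bayes-kl inequality on all posteriors whose complexity is smaller than $n\hat L(1-\hat L)$ by a power of $n$, where $\hat L$ is the empirical risk. Both results follow from a weak-type maximal inequality for mixtures of likelihood ratios. We prove it by comparing the sample with a different Gaussian model on each range of scales.

**keywords:** PAC-Bayes, generalization bounds, maximal inequalities, log-concavity, Lindeberg method

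## 1 Introduction

For independent observations $Z_1,\dots,Z_n$ with common law $D$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, we consider the risk and the empirical risk
$$L(h)=\mathbb E\,\ell(h,Z_1),\qquad \hat L(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i).$$
Their averages under a distribution $Q$ on $\mathcal H$, called a posterior, are $L(Q)$ and $\hat L(Q)$. Fix a prior $P$ that does not depend on the data. The PAC-Bayes-kl inequality states that, with probability at least $1-\delta$, every $Q$ satisfies
$$\mathrm{kl}(\hat L(Q)\|L(Q))\le\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt n/\delta)}{n}.\tag{1.1}$$
Pinsker's inequality turns this into McAllester's bound
$$|L(Q)-\hat L(Q)|\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt n/\delta)}{2n}}.\tag{1.2}$$

If $\mathcal H$ is countable and $Q$ is restricted to point masses, Chernoff's inequality and a union bound give both statements with $2$ in place of $2\sqrt n$. It is therefore natural to ask whether general posteriors need the factor $\sqrt n$.

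The factor pays for tuning a parameter. Behind (1.1) lies a family of inequalities indexed by an inverse temperature $\beta$, each of which holds with $\log(1/\delta)$ alone. The best $\beta$ depends on the data, and there are about $\sqrt n$ statistically distinguishable choices. To remove the logarithm, we have to control these choices together without a union bound.

### 1.1 Related work

The square-root bound goes back to [McAllester, 1999] and the kl form to [Langford and Seeger, 2001]. The removal of the logarithmic term was posed as Problem 6.1.2 of [Langford, 2002]. In [Maurer, 2004], the term was halved to give (1.1); the cases $n<8$ are checked in [Germain et al., 2015]. Maurer also noted that the dependence on $n$ can be eliminated if $\mathrm{KL}(Q\|P)$ is multiplied by a constant larger than one.

The inequalities at fixed temperature are due to [Catoni, 2007], who tunes $\beta$ with a union bound. Optimizing them over $\beta$ at no cost would give the kl inequality without its logarithm [Germain et al., 2009]. In [Foong et al., 2021], this conjectured inequality was shown to be a limit on what the generic PAC-Bayes theorem can deliver, and its validity was left open. In [Hellström and Guedj, 2024], $2\sqrt n$ was replaced by $\frac{\pi^2}{3}(1+\min\{n\hat L(Q),\mathrm{KL}(Q\|P)\})^2$. That factor is bounded only when the divergence or the total empirical loss is.

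The mixtures that we study are wealths of constant bets, which were used for PAC-Bayes bounds in [Jang et al., 2023]. They are also orbits of the noise semigroup, so our main step is a weak-type $(1,1)$ estimate. For the heat semigroup on $\mathbb R^d$, such an estimate with constant $O(\log d)$ was proved in [Spector and Stockdale, 2026], and a dimension-free estimate is given in [arXiv:2612.15441]. These concern Gaussian kernels, and we do not use them. Our comparisons follow the interpolation method of Lindeberg and Slepian; see [Chatterjee, 2006] and, for smoothed maxima, [Chernozhukov et al., 2013].

### 1.2 Our contribution

We study the random function
$$F(\lambda)=\int\prod_{i=1}^n\big(1+\lambda g_h(Z_i)\big)\,dP(h),\qquad g_h(z)=L(h)-\ell(h,z).\tag{1.3}$$
It has mean one, so $\Pr(F(\lambda)>A)\le1/A$ for each fixed $\lambda\in[0,1]$. We show that its supremum over $0\le\lambda\le n^{-\varepsilon}/12$ obeys the same bound, up to a factor that depends only on $\varepsilon$. Section 2 treats the Gaussian analogue of $F$. Section 3 transfers the result to the sample, and Section 4 derives the following theorem.

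**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge1$, $\delta\in(0,1)$, $D$, $\ell$ and $P$. With probability at least $1-\delta$, every $Q$ satisfies*
$$|L(Q)-\hat L(Q)|\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(C/\delta)}{2n}}.\tag{1.4}$$
*Moreover, let $\varepsilon\in(0,1]$ and $B(Q)=\frac1n\big(\mathrm{KL}(Q\|P)+\log\frac{C}{\varepsilon^4\delta}\big)$. With probability at least $1-\delta$,*

1. *$\mathrm{kl}(\hat L(Q)\|L(Q))\le B(Q)$ for every $Q$ with $B(Q)\le10^{-4}n^{-\varepsilon}\hat L(Q)(1-\hat L(Q))$,*
2. *$-\beta\hat L(Q)-\log\big(1-(1-e^{-\beta})L(Q)\big)\le B(Q)$ for every $Q$ and every $0\le\beta\le n^{-\varepsilon/2}/48$.*

The main statement answers Langford's question for the square-root bound, up to the value of $C$. It puts no restriction on the posterior.

The first point does the same for the kl inequality, under a condition that can be checked from the data. For example, if the empirical risk stays away from $0$ and $1$ and $\mathrm{KL}(Q\|P)+\log(1/\delta)\le n^{0.99}$, the added term stays bounded as $n\to\infty$. We do not prove a constant for the kl inequality on all posteriors. The second point says that Catoni's temperature can be chosen after seeing the data, within the stated range, at a cost independent of $n$.

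### 1.3 Notation

Logarithms are natural, and $\mathrm{kl}(q\|p)$ is the relative entropy between Bernoulli laws with means $q$ and $p$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The coordinatewise product of vectors is $c\circ v$. For a random variable $w\ge0$, we set $\mathrm{Ent}(w)=\mathbb E[w\log w]-\mathbb Ew\log\mathbb Ew$. The Donsker–Varadhan inequality is $\int\phi\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^\phi dP$.

## 2 Maximal inequalities for Gaussian mixtures

In this section, we prove two inequalities for the Gaussian analogue of (1.3). The first controls the whole range of the parameter. The second controls a short interval by the energy in that interval, so that it can be summed over many intervals.

### 2.1 Gaussian mixtures

Let $X$ be a standard Gaussian vector in $\mathbb R^d$. Inside expectations, functions are evaluated at $X$. A *Gaussian mixture* of mass $M$ is a finite sum
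$$f_t(x)=\sum_h\pi_h\exp\Big(e^t\langle a_h,x\rangle-\tfrac12e^{2t}|a_h|^2\Big),\qquad t\in\mathbb R,$$
with $a_h\in\mathbb R^d$, $\pi_h\ge0$ and $\sum_h\pi_h=M$. Its *energy* is
$$\mathcal E(t)=\mathbb E\frac{|\nabla f_t|^2}{(1+f_t)^2}.$$
Each $f_t$ is convex, and $\partial_tf_t=\langle x,\nabla f_t\rangle-\Delta f_t$. For bounded $w$ we have
$$\mathbb E[wf_t]=\sum_h\pi_h\varphi_w(e^ta_h),\qquad \varphi_w(a):=\mathbb E\,w(X+a).\tag{2.1}$$

We use three classical results.

- If $K=-K$ is convex, then $s\mapsto\Pr(X+sa\in K)$ is nonincreasing on $[0,\infty)$ [Anderson, 1955].
- If $w$ is log-concave, then so is $\varphi_w$ [Prékopa, 1973].
- For bounded locally Lipschitz $u$, we have $\mathrm{Ent}(u^2)\le2\,\mathbb E|\nabla u|^2$ [Gross, 1975].

### 2.2 A global inequality

The next proof is the first-passage argument for martingales, with monotonicity in place of the martingale property, as in [Newman and Wright, 1982].

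**Proposition 2.1.** *For $t_1<\dots<t_k$, we have $\Pr(\max_jf_{t_j}>1)\le2M$.*

*Proof.* The function $\tilde f_t(x)=f_t(x)+f_t(-x)$ is a Gaussian mixture of mass $2M$ that dominates $f_t$. Let $K_0=\mathbb R^d$ and $K_j=\{\tilde f_{t_i}\le1\text{ for all }i\le j\}$. These sets are symmetric and convex. Put $A_0=2M$ and $A_j=\mathbb E[\tilde f_{t_j}1_{K_j}]$. By (2.1) and Anderson's inequality,
$$\Pr(X\in K_{j-1}\setminus K_j)\le\mathbb E[\tilde f_{t_j}1_{K_{j-1}}]-A_j\le A_{j-1}-A_j.$$
Summing over $j$ gives the claim. ∎

### 2.3 A local inequality

Symmetrization does not preserve a small increase of $f_t$. For the local statement we therefore work with sets that are not symmetric, and we control their barycentres by entropy.

**Proposition 2.2.** *Let $\eta,\kappa\in(0,1]$ and $1\le\alpha\le3-\eta$. Then*
$$\Pr\Big(f_0\le\alpha,\ \max_{0\le t\le\kappa}f_t>\alpha+\eta\Big)\lesssim\eta^{-2}\int_0^\kappa\big(\mathcal E(0)+\mathcal E(t)\big)\,dt.$$

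*Proof.* First let $w:\mathbb R^d\to[0,1]$ be log-concave with $\mathbb Ew>0$, and put $\bar x=\mathbb E[Xw]/\mathbb Ew=\nabla\log\varphi_w(0)$. Concavity of $\log\varphi_w$ gives $\langle a,\nabla\log\varphi_w(a)\rangle\le\langle a,\bar x\rangle$ for every $a$. Differentiating (2.1), we obtain
$$\frac d{dt}\mathbb E[wf_t]\le\big\langle\mathbb E[w\nabla f_t],\bar x\big\rangle\le\big(\mathbb E[w|\nabla f_t|^2]\big)^{1/2}\big(|\bar x|^2\,\mathbb Ew\big)^{1/2}.$$
The Donsker–Varadhan inequality for the function $\langle\bar x,\cdot\rangle$ shows that $|\bar x|^2\mathbb Ew\le2\,\mathrm{Ent}(w)$. Hence
$$\frac d{dt}\mathbb E[wf_t]\le\frac4\eta\mathbb E[w|\nabla f_t|^2]+\frac\eta8\mathrm{Ent}(w).\tag{2.2}$$
This also holds when $\mathbb Ew=0$.

Let $\omega$ equal $1$ below $\alpha$, equal $0$ above $\alpha+\eta/4$, and be linear in between. It is nonincreasing and log-concave, so $w_0=\omega(f_0)^2$ is log-concave. Gross's inequality gives
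$$\mathrm{Ent}(w_0)\lesssim\eta^{-2}\mathcal E(0).\tag{2.3}$$
Take a partition $0=t_0<\dots<t_k=\kappa$ and set
$$w_j=w_0\,1\{f_{t_i}\le\alpha+\eta\text{ for all }i\le j\},\qquad Y=\mathbb E[w_0-w_k].$$
Every $w_j$ is log-concave.

To bound its entropy, we may assume $\bar w:=\mathbb Ew_0>0$. Put $\rho(y)=y\log(y/\bar w)-y+\bar w\ge0$. Then $\mathrm{Ent}(w_j)\le\mathbb E\rho(w_j)$, with equality for $j=0$. Since $\rho(y)+y\ge(1-1/e)\bar w$, we have $\rho(0)\le2\rho(y)+2y$ for all $y\ge0$. As $w_j$ equals either $w_0$ or $0$ at each point,
$$\mathrm{Ent}(w_j)\le2\,\mathrm{Ent}(w_0)+2Y.\tag{2.4}$$

Let $\alpha^*=\alpha+\eta/2$. Wherever $w_{j+1}\ne w_j$, we have $f_{t_{j+1}}-\alpha^*\ge\eta/2$. Apply (2.2) to $w_j$ on $[t_j,t_{j+1}]$, use (2.4), and sum over $j$. This gives
$$\begin{aligned}\mathbb E[w_k(f_\kappa-\alpha^*)]-\mathbb E[w_0(f_0-\alpha^*)]\le{}&-\frac\eta2Y+\frac{\eta\kappa}4\big(\mathrm{Ent}(w_0)+Y\big)\\&+\frac4\eta\sum_{j<k}\int_{t_j}^{t_{j+1}}\mathbb E[w_j|\nabla f_t|^2]\,dt.\end{aligned}\tag{2.5}$$
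We have $f_{t_j}\le3$ wherever $w_j>0$, and $t\mapsto\nabla f_t$ is continuous in $L^2$. The last sum is therefore at most $16\int_0^\kappa\mathcal E(t)dt+o(1)$ as the mesh tends to zero.

It remains to bound the left side of (2.5) from below. Choose a smooth $\chi$ that equals $y-\alpha^*$ for $y\le\alpha+\eta/4$ and is constant for $y\ge\alpha^*$, with $0\le\chi'\le1$ and $|\chi''|\lesssim1/\eta$. Then $\chi(y)\le\min(y-\alpha^*,0)$, so
$$w_k(f_\kappa-\alpha^*)\ge w_0\chi(f_\kappa),\qquad w_0(f_0-\alpha^*)=w_0\chi(f_0).$$
Gaussian integration by parts gives
$$\Big|\frac d{dt}\mathbb E[w_0\chi(f_t)]\Big|=\Big|\mathbb E\big[\chi'(f_t)\langle\nabla w_0,\nabla f_t\rangle+w_0\chi''(f_t)|\nabla f_t|^2\big]\Big|\lesssim\frac{\mathcal E(0)+\mathcal E(t)}\eta.$$
Here we used that $\nabla w_0=0$ where $f_0>3$, and that $\chi'$ vanishes above $3$. Together with (2.3), (2.5) and $\kappa\le1$, this yields
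$$\frac\eta4Y\lesssim\frac1\eta\int_0^\kappa\big(\mathcal E(0)+\mathcal E(t)\big)dt+o(1).$$
Along dyadic partitions, $Y$ increases to $\mathbb E[w_01\{\max_tf_t>\alpha+\eta\}]$. This is at least the probability in the statement. ∎

## 3 A maximal inequality for independent samples

We now transfer the Gaussian inequalities to (1.3). Replacing the whole sample by a Gaussian vector is accurate only on a coarse grid of values of $\lambda$. On finer grids we replace a small part of the sample, and we let that part carry all of the variation in $\lambda$. Section 3.1 sets up these replacements, Section 3.2 applies them to a sample of Poisson size, and Section 3.3 returns to a fixed size.

### 3.1 Poisson–Gaussian models

For now, let $\mathcal H$ be finite, with weights $\pi_h\ge0$ of total mass $M$. Let $Z\sim D$ be independent of everything else. We only use that $|g_h|\le1$ and $\mathbb Eg_h(Z)=0$. Put $\Sigma_{hh'}=\mathbb E[g_h(Z)g_{h'}(Z)]$.

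A *model* with $k$ coordinates is a pair $\mathfrak A=(\nu,\Gamma)$. Here $\nu$ is a finite positive measure with finite support in $[0,2]^k$, and $\Gamma$ is a positive semidefinite $k\times k$ matrix. Its second-moment matrix is
$$V=\Gamma+\int cc^\top d\nu(c).$$

Let $\Pi$ be a Poisson process on $[0,2]^k\times\mathcal Z$ with intensity $n\,\nu\otimes D$. Let $(G_{i,h})$ be an independent centred Gaussian array with covariances $n\Gamma_{ij}\Sigma_{hh'}$. For $0\le\lambda\le1/4$ and $0\le i<k$, define
$$W_{i,h}=\pi_h\exp\Big(\lambda G_{i,h}-\tfrac12\lambda^2n\Gamma_{ii}\Sigma_{hh}\Big)\prod_{(c,z)\in\Pi}\big(1+\lambda c_ig_h(z)\big),$$
$$F_i=\sum_hW_{i,h},\qquad v_i=\lambda\sum_hW_{i,h}g_h(Z),\qquad \mathcal I_i(\lambda)=nV_{ii}\,\mathbb E\frac{v_i^2}{(1+F_i)^2}.$$
We write $\mathbf F=(F_i)$ and call $\mathcal I_i$ the energy of coordinate $i$. Adding the point $(c,Z)$ to $\Pi$ changes $\mathbf F$ to $\mathbf F+c\circ v$. Note that $|v_i|\le\lambda F_i$.

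We need three lemmas, which are proved in Appendix A. The first bounds the total energy independently of $n$ and of the model.

**Lemma 3.1.** *In every model, $\int_0^{1/4}\mathcal I_i(\lambda)\,\frac{d\lambda}\lambda\le\frac32M$ for each $i$.*

The second compares two models. For a function $\Phi$ on $\mathbb R^k$, write
$$R_x(y)=\Phi(x+y)-\Phi(x)-\langle\nabla\Phi(x),y\rangle-\tfrac12\langle y,\nabla^2\Phi(x)y\rangle.$$

**Lemma 3.2.** *Let $\Phi\in C^3$ be bounded with bounded derivatives. Let $\mathfrak A_s=(1-s)\mathfrak A_0+s\mathfrak A_1$, with measure $\nu_s$, second-moment matrix $V^s$ and expectation $\mathbb E_s$. Then*
$$\mathbb E_1\Phi(\mathbf F)-\mathbb E_0\Phi(\mathbf F)=n\int_0^1\mathbb E_s\Big[\int R_{\mathbf F}(c\circ v)\,d(\nu_1-\nu_0)(c)+\frac12\sum_{i,j}(V^1_{ij}-V^0_{ij})\,\partial_{ij}\Phi(\mathbf F)v_iv_j\Big]ds.$$

The third provides test functions whose bounds do not depend on $k$. Fix a smooth nondecreasing $\zeta:[0,\infty)\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ on $[1,\infty)$. For $\eta\in(0,1]$, put
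$$\Psi_\alpha(x)=\zeta\Big(\eta^{-4}\sum_i\max(0,x_i-\alpha)^4\Big).$$
This function is $0$ if $\max_ix_i\le\alpha$ and is $1$ if $\max_ix_i\ge\alpha+\eta$.

**Lemma 3.3.** *Let $\Phi(x)$ be $\Psi_\alpha(x)$ or $(1-\Psi_\alpha(x_0))\Psi_{\alpha'}(x)$, where $\alpha,\alpha'\le3-\eta$. Fix $x\in[0,\infty)^k$ and write $[y]_p=\sum_{i:x_i\le6}|y_i|^p$. Then*

1. *$\sum_{i,j}|\partial_{ij}\Phi(x)y_iy_j|\lesssim\eta^{-2}[y]_2$,*
2. *$|R_x(y)|\lesssim\eta^{-3}[y]_3$ if $|y_i|\le x_i/2$ for all $i$,*
3. *$|R_x(c\circ y)-R_x(y)|\lesssim\eta^{-3}\max_i(c_i-1)\,[y]_3$ if $c\in[1,2]^k$ and $|y_i|\le x_i/4$ for all $i$.*

We apply this lemma at $x=\mathbf F$, together with the immediate bounds
$$|v_i|1\{F_i\le6\}\le6\lambda,\qquad nV_{ii}\,\mathbb E[v_i^2\,1\{F_i\le6\}]\le49\,\mathcal I_i(\lambda).\tag{3.1}$$

### 3.2 Samples of Poisson size

Extend the sample to an infinite independent sequence and put
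$$F^{(j)}(\lambda)=\sum_h\pi_h\prod_{i\le j}\big(1+\lambda g_h(Z_i)\big).$$
Let $N$ be an independent Poisson variable with mean $n$. In the model $(\delta_c,0)$, the vector $\mathbf F$ has the law of $(F^{(N)}(\lambda c_i))_i$.

Fix $0<b\le1/4$, and let $m\ge2$ be the largest power of two with $bm^2\le1$. For an independent $U$ that is uniform on $[0,1]$, define the random grids
$$T(\theta)=\{e^{U+j\theta}:j\in\mathbb Z\}\cap(0,b].$$
If $1/\theta$ is an integer and $\phi\ge0$, then
$$\mathbb E\sum_{\lambda\in T(\theta)}\phi(\lambda)=\frac1\theta\int_0^b\phi(\lambda)\frac{d\lambda}\lambda.\tag{3.2}$$

**Proposition 3.1.** *For every integer $J\ge1$,*
$$\Pr\Big(\sup_{\lambda\in T(m^{-J})}F^{(N)}(\lambda)>3\Big)\lesssim J^4M.$$

*Proof.* We start with the coarsest grid. Condition on $U$, and write the $k$ largest points of $T(1/m)$ as $\lambda c_i$ with $c_i=e^{-i/m}$. Compare
$$\mathfrak A_0=(\delta_c,0)\quad\text{and}\quad\mathfrak A_1=(0,cc^\top),$$
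using $\Phi=\Psi_1$ with $\eta=1$. Under $\mathfrak A_1$, the $F_i$ are values of one Gaussian mixture of mass $M$. Hence $\mathbb E_1\Phi\le2M$ by Proposition 2.1.

The two models have the same second-moment matrix. Lemmas 3.2 and 3.3 and (3.1) therefore give
$$\mathbb E_0\Phi\lesssim M+b\int_0^1\sum_i\bar{\mathcal I}^s(\lambda c_i)\,ds,$$
where $\bar{\mathcal I}^s$ is the energy of the one-coordinate model $((1-s)\delta_1,s)$. Let $k\to\infty$ and average over $U$. By (3.2) and Lemma 3.1,
$$\Pr\Big(\sup_{T(1/m)}F^{(N)}>2\Big)\lesssim(1+bm)M\lesssim M.\tag{3.3}$$

Next, we refine the grid by a factor $m$. Let $\theta=m^{-l}$ with $l\ge1$, and let $2\le\alpha<\alpha+3\eta\le3$. We claim that
$$\Pr\Big(\sup_{T(\theta)}F^{(N)}\le\alpha,\ \sup_{T(\theta/m)}F^{(N)}>\alpha+3\eta\Big)\lesssim\eta^{-3}M.\tag{3.4}$$
For $0\le i<m$, put
$$c_i=e^{i\theta/m},\qquad r=m\theta\le1,\qquad\mu_i=\sqrt{c_i^2-1+r}.$$
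Since $\theta\le1/2$, we have $0\le c_i-1\le2\theta$ and $c_i^2-1\le4\theta$. Consider
$$\mathfrak A_0=(\delta_c,0),\qquad\mathfrak A_1=\big((1-r)\delta_{(1,\dots,1)},\ \mu\mu^\top\big),\qquad\Phi(x)=(1-\Psi_\alpha(x_0))\Psi_{\alpha+2\eta}(x).$$
These do not depend on $\lambda$. Every point of $T(\theta/m)$ has the form $\lambda c_i$ with $\lambda\in T(\theta)$. By a union bound and (3.2), the probability in (3.4) is at most
$$\frac1\theta\int_0^b\mathbb E_0\Phi(\mathbf F(\lambda))\frac{d\lambda}\lambda.\tag{3.5}$$

We first replace $\mathbb E_0$ by $\mathbb E_1$ in (3.5). The second-moment matrices have the same diagonal $c_i^2\ge1$, and
$$V^0_{ij}-V^1_{ij}=c_ic_j-(1-r)-\mu_i\mu_j=\tfrac12\big[(\mu_i-\mu_j)^2-(c_i-c_j)^2\big].$$
Since $|\mu_i-\mu_j|\le2\theta/\sqrt r$ and $\theta\le1/m$, the absolute value of this difference is at most $2\theta/m$. For the remainders, Lemma 3.3 and (3.1) give
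$$|R_{\mathbf F}(c\circ v)-(1-r)R_{\mathbf F}(v)|\lesssim\eta^{-3}(\theta+r)\,b\,[v]_2\lesssim\eta^{-3}\frac\theta m[v]_2,$$
where we used $bm^2\le1$. Let $\mathcal I_i^s$ denote the energies of $\mathfrak A_s$. Lemma 3.2 now shows that
$$|\mathbb E_0\Phi-\mathbb E_1\Phi|\lesssim\eta^{-3}\frac\theta m\sum_{i<m}\int_0^1\mathcal I_i^s(\lambda)\,ds.$$
By Lemma 3.1, the replacement changes (3.5) by $O(\eta^{-3}M)$.

Under $\mathfrak A_1$, the Poisson factor in $W_{i,h}$ is the same for all $i$. Choose vectors $a_h$ with $\langle a_h,a_{h'}\rangle=\lambda^2nr\Sigma_{hh'}$. Conditionally on $\Pi$, we can write $F_i=f_{t_i}(X)$ for a Gaussian mixture with these vectors, where
$$t_i=\log(\mu_i/\sqrt r)\in[0,2/m],\qquad t_0=0.$$
Let $\tilde{\mathcal I}^t$ be the energy of the one-coordinate model $((1-r)\delta_1,re^{2t})$. For $0\le t\le1$, the energy of $f_t$, averaged over $\Pi$, is
$$\mathbb E\,\mathcal E(t)=\frac{re^{2t}}{1-r+re^{2t}}\,\tilde{\mathcal I}^t(\lambda)\lesssim r\,\tilde{\mathcal I}^t(\lambda).$$
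We have $\Phi(x)\le1\{x_0\le\alpha+\eta,\ \max_ix_i>\alpha+2\eta\}$. Proposition 2.2 with $\kappa=2/m$ therefore gives
$$\mathbb E_1\Phi\lesssim\eta^{-2}r\int_0^{2/m}\big(\tilde{\mathcal I}^0(\lambda)+\tilde{\mathcal I}^t(\lambda)\big)dt.$$
By Lemma 3.1, this contributes $O(\eta^{-2}Mr/(m\theta))=O(\eta^{-2}M)$ to (3.5). This proves (3.4).

Finally, apply (3.4) for $l=1,\dots,J-1$ with $\eta=1/(3J)$ and $\alpha=2+(l-1)/J$. Adding these bounds to (3.3) proves the proposition. ∎

### 3.3 Samples of fixed size

Each refinement gains a factor of about $b^{-1/2}$. When $b$ is a negative power of $n$, a bounded number of refinements reaches the spacing $n^{-1/2}$, and this spacing is enough.

**Proposition 3.2.** *Let $P$ be any prior and let $F$ be given by (1.3). For $0<b\le1/12$ and $A>0$,*
$$\Pr\Big(\sup_{0\le\lambda\le b}F(\lambda)>A\Big)\lesssim\frac1A\Big(1+\frac{\log n}{\log(1/b)}\Big)^4.$$

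*Proof.* Suppose first that $P$ has finite support, and take $\pi_h=8P(\{h\})/A$. Then $M=8/A$, and we have to bound the probability that $F^{(n)}$ exceeds $8$ on $[0,b]$.

Use the grids of Section 3.2 with $3b$ in place of $b$. Let $J$ be the least integer with $m^J\ge2\sqrt n$, so that $J\lesssim1+\log n/\log(1/b)$. Choose a power of two $\theta\in[\frac12n^{-1/2},n^{-1/2}]$. Then $T:=T(\theta)\subseteq T(m^{-J})$.

The probability that $n\le N\le n+\sqrt n$ is bounded below by an absolute constant. By Proposition 3.1, there is thus a fixed integer $k\in[n,n+\sqrt n]$ with
$$\Pr\big(\sup_TF^{(k)}>3\big)\lesssim J^4M.\tag{3.6}$$

To pass from $k$ to $n$, let $H_j(\lambda)=\mathbb E\log(1+F^{(j)}(\lambda))$. The ratio $y=(1+F^{(k)})/(1+F^{(n)})$ has mean one. The function $y-1-\log y$ is nonnegative and exceeds $1/6$ for $y\le1/2$. Hence, for each $\lambda$,
$$\Pr\big(F^{(n)}>7,\ F^{(k)}\le3\big)\le6(H_n-H_k).\tag{3.7}$$
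For $j\ge n$, the variable $\xi=(F^{(j+1)}-F^{(j)})/(1+F^{(j)})$ has mean zero and satisfies $|\xi|\le1/4$. Thus $H_j-H_{j+1}=\mathbb E[\xi-\log(1+\xi)]\le\mathbb E\xi^2$. On the other hand, symmetry in $Z_1,\dots,Z_{j+1}$ gives
$$-\lambda H_{j+1}'(\lambda)=-(j+1)\,\mathbb E\frac\xi{1+\xi}=(j+1)\,\mathbb E\frac{\xi^2}{1+\xi}\ge\frac n2\,\mathbb E\xi^2.$$
Since $H_{j+1}\ge0$ and $H_{j+1}(0)\le M$, we get $\int_0^{1/4}(H_j-H_{j+1})\frac{d\lambda}\lambda\le2M/n$. By (3.2), the expected sum of (3.7) over $T$ is at most $12(k-n)M/(n\theta)\le24M$. Together with (3.6), this gives
$$\Pr\big(\sup_TF^{(n)}>7\big)\lesssim J^4M.$$

Every $\lambda\in(0,b]$ lies between two points of $T$ at distance at most $1/(4\sqrt n)$ from each other. On $[0,1/4]$, the second derivative of $\sum_{i\le n}\log(1+\lambda g_h(Z_i))$ is at least $-2n$. Sums of log-convex functions are log-convex, so $\log F^{(n)}(\lambda)+n\lambda^2$ is convex. It follows that $\sup_{[0,b]}F^{(n)}\le e^{1/64}\sup_TF^{(n)}$. As $7e^{1/64}<8$, this proves the finite case.

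For general $P$, draw $h_1,h_2,\dots$ from $P$, independently of each other and of the sample. Apply the finite case to their empirical measures. By the law of large numbers, the resulting functions converge to $F(\lambda)$ at every rational $\lambda$, almost surely. Since $F$ is continuous, Fatou's lemma gives the claim. ∎

## 4 PAC-Bayes bounds

The function (1.3) centres each hypothesis at its own risk, whereas a PAC-Bayes bound involves only the averaged risk. We first remove this difference, which yields the tangent planes of $\mathrm{kl}$. We then choose among these planes to prove Theorem 1. Throughout this section, $q=\hat L(Q)$ and $p=L(Q)$.

**Proposition 4.1.** *There is an absolute constant $C_1$ such that the following holds for $\varepsilon\in(0,1]$ and $b=n^{-\varepsilon/2}/12$. With probability at least $1-\delta$, for all $Q$, all $p_0\in[0,1]$ and all $\lambda\in[0,b/2]$,*
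$$(1-q)\log(1+\lambda p_0)+q\log\big(1-\lambda(1-p_0)\big)+\lambda(p-p_0)\le\frac1n\Big(\mathrm{KL}(Q\|P)+\log\frac{C_1}{\varepsilon^4\delta}\Big).\tag{4.1}$$

*Proof.* For $y\in[\frac12,\frac32]$, define
$$\phi_h(y)=e^{n(1-y)}\prod_{i\le n}\big(y+\lambda g_h(Z_i)\big),\qquad y_h=1+\lambda(p_0-L(h)).$$
Then
$$\log\phi_h(y_h)=\sum_{i\le n}\log\big(1+\lambda(p_0-\ell(h,Z_i))\big)+n\lambda(L(h)-p_0).$$
By concavity of the logarithm and the Donsker–Varadhan inequality, $n$ times the left side of (4.1) is at most
$$\int\log\phi_h(y_h)\,dQ(h)\le\mathrm{KL}(Q\|P)+\log\int\phi_h(y_h)\,dP(h).$$

We have $(\log\phi_h)''\ge-8n$ on $[\frac12,\frac32]$. Hence $\phi_h(y_h+x)+\phi_h(y_h-x)\ge2e^{-1/4}\phi_h(y_h)$ for $|x|\le1/(4\sqrt n)$. Integrating over $x$ and then over $h$ gives
$$\int\phi_h(y_h)\,dP(h)\le2e^{1/4}\sqrt n\int_{1/2}^{3/2}F(\lambda/y)\,(ye^{1-y})^n\,dy\le8\sup_{[0,b]}F.$$
The last step uses $ye^{1-y}\le e^{-(y-1)^2/3}$ on $[\frac12,\frac32]$. Since $\log n/\log(1/b)\le2/\varepsilon$, Proposition 3.2 completes the proof. ∎

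*Proof of Theorem 1.* Apply Proposition 4.1 to the losses $\ell$ and $1-\ell$, each with failure probability $\delta/3$, and take $C\ge\max(3C_1,1)$. On the resulting event, the left side of (4.1) is at most $B(Q)$.

For point 2, let $0\le\beta\le b/4$. Put $u=1-e^{-\beta}$, $p_0=p$ and $\lambda=u/(1-up)$. Then $\lambda\le e^\beta-1\le b/2$, and the left side of (4.1) equals $-\beta q-\log(1-up)$.

For point 1, we may assume $p\ge q$, since the other case follows from the loss $1-\ell$. The condition on $Q$ forces $0<q<1$. Put $p_1=q+\frac b4q(1-q)$. For $s\in[q,p_1]$, the product $s(1-s)$ is within a factor two of $q(1-q)$. Therefore
$$\mathrm{kl}(q\|p_1)=\int_q^{p_1}\frac{s-q}{s(1-s)}\,ds\ge\frac{b^2}{64}q(1-q)\ge B(Q).$$
So there is $p_0\in(q,p_1]$ with $\mathrm{kl}(q\|p_0)=B(Q)$. The number $\lambda=(p_0-q)/(p_0(1-p_0))$ lies in $(0,b/2]$. With these choices, (4.1) gives
$$\mathrm{kl}(q\|p_0)+\lambda(p-p_0)\le B(Q).$$
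Hence $p\le p_0$, and thus $\mathrm{kl}(q\|p)\le B(Q)$.

For the main statement, take $\varepsilon=2/5$. We also assume that (1.1) holds with $\delta/3$ in place of $\delta$. By symmetry, let $\Delta=p-q\ge0$.

If $\Delta\le b/16$, apply point 2 with $\beta=4\Delta$. Hoeffding's lemma gives $\log(1-p+pe^{-\beta})\le-\beta p+\beta^2/8$, so
$$2\Delta^2=\beta\Delta-\beta^2/8\le B(Q).$$

If $\Delta>b/16=n^{-1/5}/192$, use the refinement $\mathrm{kl}(q\|p)\ge2\Delta^2+\frac49\Delta^4$ of Pinsker's inequality [Kullback, 1967]. Then (1.1) gives
$$2n\Delta^2\le\mathrm{KL}(Q\|P)+\log\frac1\delta+\Big(\log(6\sqrt n)-\frac{4\,n^{1/5}}{9\cdot192^4}\Big).$$
The term in parentheses is bounded above independently of $n$. In both cases, (1.4) follows after enlarging $C$. ∎

## 5 Discussion and conclusion

We have shown that general posteriors cost only an additive constant in the square-root bound, compared with point masses on a countable class. The proof uses two facts that a union bound over temperatures ignores. The sublevel sets of a Gaussian mixture are convex, and the energy of all temperatures together is bounded by the mass of the prior.

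Our result for the kl inequality is partial. One refinement of the grid gains a factor of about $b^{-1/2}$, so the method needs small bets. The optimal bet is not small when the complexity is comparable to $n\hat L(1-\hat L)$, and in particular when the empirical risk is zero. We do not settle whether a constant suffices there. The square-root bound avoids this difficulty because Pinsker's inequality has enough slack for large deviations.

**Remark.** We have not optimized $C$, and the value produced by the proof is large. Theorem 1 determines the order of the added term; it is not a numerical improvement of (1.1) at moderate sample sizes. The proof also uses that the observations are identically distributed, both to pass to a Poisson sample and to return from it.

## A Energy and interpolation proofs

This appendix proves the three lemmas of Section 3.1. As $\mathcal H$ is finite, the variables $W_{i,h}$ and their derivatives in $\lambda$ have moments of all orders, locally uniformly in the parameters. This justifies the differentiations below.

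*Proof of Lemma 3.1.* We drop the index $i$ and compute $\lambda\frac d{d\lambda}\mathbb E\log(1+F)$.

Mecke's formula [Last and Penrose, 2017] states that a Poisson process with intensity $\Lambda$ satisfies $\mathbb E\sum_{x\in\Pi}\phi(x,\Pi-\delta_x)=\int\mathbb E\phi(x,\Pi)\,d\Lambda(x)$. Differentiating the Poisson factors therefore contributes
$$n\int\mathbb E\frac{cv}{1+F+cv}\,d\nu(c)=-n\int\mathbb E\frac{c^2v^2}{(1+F)(1+F+cv)}\,d\nu(c).$$
The equality holds because $v$ has mean zero given $\Pi$ and $G$.

By Gaussian integration by parts, the exponential factors contribute
$$\lambda\sum_h\mathbb E\frac{W_h(G_h-\lambda n\Gamma\Sigma_{hh})}{1+F}=-n\Gamma\lambda^2\sum_{h,h'}\Sigma_{hh'}\,\mathbb E\frac{W_hW_{h'}}{(1+F)^2}=-n\Gamma\,\mathbb E\frac{v^2}{(1+F)^2}.$$
Since $|cv|\le F/2$, the sum of the two contributions is at most $-\frac23\mathcal I(\lambda)$. The function $\mathbb E\log(1+F)$ is nonnegative and equals $\log(1+M)\le M$ at $\lambda=0$. Integration gives the claim. ∎

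*Proof of Lemma 3.2.* For $a_0,a_1\ge0$, let $\psi(a_0,a_1)$ be the expectation of $\Phi(\mathbf F)$ in the model $a_0\mathfrak A_0+a_1\mathfrak A_1$. Realize the two parts by independent Poisson processes and Brownian motions, run up to times $a_0$ and $a_1$.

In the time $a_0$, the process $\mathbf F$ is a martingale. It has jumps $c\circ v$ at rate $n\,\nu_0\otimes D$. Its continuous part has covariation rates $n\Gamma^0_{ij}\mathbb E_Z[v_iv_j]$, where $\Gamma^0$ is the Gaussian matrix of $\mathfrak A_0$. Itô's formula and the definition of $R$ give
$$\partial_{a_0}\psi=n\,\mathbb E\Big[\int R_{\mathbf F}(c\circ v)\,d\nu_0(c)+\frac12\sum_{i,j}V^0_{ij}\,\partial_{ij}\Phi(\mathbf F)v_iv_j\Big].$$
The same formula holds for $\partial_{a_1}\psi$ with $\nu_1$ and $V^1$. Both derivatives are continuous. Integrating along $(a_0,a_1)=(1-s,s)$ proves the lemma. ∎

*Proof of Lemma 3.3.* For $x'\in\mathbb R^k$, put $\|y\|=(\sum_{i:x'_i\le3}y_i^4)^{1/4}$. We first show that, for $j=1,2,3$,
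$$\sum_{i_1,\dots,i_j}\big|\partial_{i_1}\cdots\partial_{i_j}\Phi(x')\big|\,|y_{i_1}|\cdots|y_{i_j}|\lesssim\eta^{-j}\|y\|^j.\tag{A.1}$$

Let $u_i=\max(0,x'_i-\alpha)/\eta$. The derivatives of $\Psi_\alpha$ vanish unless $\sum_iu_i^4\le1$. In that case all $x_i'$ are at most $3$, and Hölder's inequality gives $\sum_iu_i^{4-j}|y_i|^j\le\|y\|^j$. This is (A.1) for the function $\sum_iu_i^4$. The chain rule gives (A.1) for $\Psi_\alpha$, and the product rule gives it for the other choice of $\Phi$.

If $x'_i\ge x_i/2$ for all $i$, then $x_i'\le3$ implies $x_i\le6$. For such $x'$, we have $\|y\|^j\le[y]_j$ for $j=2,3$. Point 1 is now (A.1) at $x'=x$, and point 2 follows from Taylor's theorem.

For point 3, let $y'$ lie on the segment from $y$ to $c\circ y$, and put $z=c\circ y-y$. Then
$$\langle\nabla R_x(y'),z\rangle=\int_0^1(1-t)\,\nabla^3\Phi(x+ty')[y',y',z]\,dt.$$
Here $|y'_i|\le2|y_i|\le x_i/2$ and $|z_i|\le\max_j(c_j-1)|y_i|$. Applying (A.1) and integrating along the segment proves point 3. ∎
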